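# Multi-agent consensus under unknown input delays of bounded growth rate: asymptotically sharp delay margins in digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large an unknown time-varying input delay a linear multi-agent system can tolerate in consensus tracking. The followers are controllable, measure their own states and satisfy the regulator equations. The digraph has a spanning tree rooted at the leader, and the communication delays are bounded and known on reception. The input delays satisfy $0\le\tau\le\bar\tau$ and the one-sided bound $\dot\tau\le\hat\tau$, where $0<\hat\tau<1$. The delay margin is the supremum of those $\bar\tau$ for which some causal controller achieves an exponential input-to-state tracking estimate, uniformly over the delays. First, suppose that no follower has an eigenvalue with positive real part and that the largest undamped frequency is $\omega>0$. Then the margin differs from $\pi/(\omega\hat\tau)$ by at most $\pi/\omega$. Second, if the largest real part of a follower eigenvalue is $\alpha>0$, the margin is $\alpha^{-1}\ln(1/\hat\tau)+O(\ln\ln(1/\hat\tau))$ as $\hat\tau\to0$. The lower bounds are obtained with fully distributed nonlinear controllers. The upper bounds hold even for centralized controllers that observe all past and present delays. In comparison, the linear matrix inequalities of Jiang, Liu and Charalambous for this problem require $\omega\bar\tau<1$ and $\alpha\bar\tau<1$, however small $\hat\tau$ is.

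## 1. Introduction

Vehicle platoons, robot teams and power networks all rely on agents that coordinate through local messages. A basic task for such multi-agent systems (MASs) is *consensus tracking*, where each follower has to reproduce the motion of a leader; see Olfati-Saber and Murray (2004) for background.

Two kinds of delay interfere with this task. *Communication delays* (CDs) make the information from neighbors outdated. *Input delays* (IDs) separate the time at which a command is issued from the time at which it acts. Both may differ across the network and vary in time.

Bounded CDs are well understood when the messages carry timestamps. Building on Moreau (2004), the distributed observers of Lu and Liu (2017) and of Jiang, Liu and Charalambous (2021) recover the state of a leader that is not exponentially unstable, whatever the size of the CDs.

For IDs, much depends on what is known. A known delay can be compensated by prediction (Artstein, 1982; Zhou & Lin, 2014). For an unknown constant delay, linear time-invariant control has a finite margin when the plant has a nonzero pole in the closed right half-plane (Middleton & Miller, 2007; see also Qi, Zhu & Chen, 2017). Time-varying and adaptive controllers remove this limit (Miller & Davison, 2005; Bresch-Pietri & Krstic, 2010). For MASs with relative measurements, constant IDs and no exponentially unstable modes, Liu et al. (2020) obtain the sufficient condition $\omega\bar\tau<\pi/2$.

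Less is known when the ID is both unknown and time-varying. Zhou and Zhang (2025) allow any delay size if all eigenvalues are zero, while the nilpotent design of Zhang, Fridman and Wang (2026) treats constant IDs. Predictors tolerate small deviations from a known nominal delay (Karafyllis & Krstic, 2013; Bekiaris-Liberis & Krstic, 2013). They also tolerate variations that are slow on average, provided the current delay is measured (Bresch-Pietri, Mazenc & Petit, 2018). For a class of single-input single-output plants, a periodic nonlinear controller tolerates arbitrarily large, slowly varying delays (MCSS, 2016). To our knowledge, the best possible trade-off between the size and the rate of the delay has not been determined.

The closest work is Jiang et al. (2021), which treats heterogeneous time-varying IDs and CDs together. Its main theorem gives linear matrix inequalities (LMIs) that are sufficient for tracking, with a tuning rule meant to enlarge $\bar\tau$. We keep its agent model and its class of IDs, with $\hat\tau<1$, and determine how far $\bar\tau$ can be enlarged. The contributions are the following.

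- For followers without exponentially unstable modes, tracking is achieved whenever $\omega\bar\tau<\pi\max\{1,1/\hat\tau-1\}$. The LMIs are feasible only if $\omega\bar\tau<1$.
- No causal controller achieves tracking uniformly over the delays if $\omega\bar\tau>\pi(1/\hat\tau+1)$. Hence both the order $1/\hat\tau$ and the constant $\pi$ are optimal.
- Exponentially unstable leaders and followers are admitted. With an exponentially unstable follower, the margin is asymptotic to $\alpha^{-1}\ln(1/\hat\tau)$ as $\hat\tau\to0$. It is found up to a bounded additive term when the dominant eigenvalues are semisimple.

## 2. Preliminaries and problem formulation

**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|x\|_P^2=x^TPx$, and $\|v[0,t]\|_\infty$ is the essential supremum of $\|v\|$ on $[0,t]$. We write $\mathbf I_1^N=\{1,\dots,N\}$. The letters $c$ and $\delta$ denote positive constants that may change from line to line. They may depend on the models, the graph and the delay bounds, but never on the initial states, the disturbances or the delay functions.

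**Graph theory.** The digraph $\mathcal G$ has nodes $0,\dots,N$, where $0$ is the leader. Node $j$ is a neighbor of $i$ if $i$ receives messages from $j$. The length of a shortest directed path from $0$ to $i$ is $\operatorname{dist}(i)$.

**System model.** Consider
$$
\begin{aligned}
\dot x_i(t)&=A_ix_i(t)+B_iu_i(t-\tau_{u_i}(t))+v_i(t), & y_i&=C_ix_i,\quad i\in\mathbf I_1^N,\\
\dot x_0(t)&=A_0x_0(t), & y_0&=C_0x_0 .
\end{aligned}\tag{1}
$$
Each $(A_i,B_i)$ is controllable, $v_i$ is locally essentially bounded, and $u_i(t)=0$ for $t<0$. The leader equation holds for all real $t$, and $A_0$ is arbitrary. Follower $i$ measures $x_i$ and knows its own model and that of the leader.

**Assumption 1.** The ID $\tau_{u_i}$ is unknown and differentiable, with $0\le\tau_{u_i}\le\bar\tau_i$ and $\dot\tau_{u_i}\le\hat\tau_i$. Follower $i$ knows $\bar\tau_i>0$ and $\hat\tau_i\in(0,1)$.

As in Jiang et al. (2021), there is no lower bound on $\dot\tau_{u_i}$.

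**Assumption 2.** The CD $\tau_{c_{ij}}(t)$ from $j$ to $i$ is measurable and is known to $i$ at time $t$. It takes values in $[0,\bar\tau_c]$, where $\bar\tau_c$ is finite and need not be known.

**Assumption 3.** Every follower is reachable from the leader in $\mathcal G$.

**Assumption 4.** There are matrices $X_i,U_i$ with
$$X_iA_0=A_iX_i+B_iU_i,\qquad C_0=C_iX_i.\tag{2}$$

Put $\bar x_i=x_i-X_ix_0$, so that $y_i-y_0=C_i\bar x_i$.

**Problem 1.** Find a controller and constants $c,\delta>0$ such that, for all initial states, disturbances and admissible delays, all $i\in\mathbf I_1^N$ and all $t\ge0$,
$$
\|\bar x_i(t)\|\le ce^{-\delta t}\sum_{j=0}^N\|x_j(0)\|+c\|v_i[0,t]\|_\infty+c\|U_iA_0x_0[0,t]\|_\infty .\tag{3}
$$

For homogeneous MASs one takes $X_i=I$ and $U_i=0$. Then (3) gives exponential tracking without disturbances and bounded errors under bounded disturbances. For heterogeneous MASs with a bounded leader and bounded disturbances, it gives bounded output errors. These are objectives I and II of Jiang et al. (2021). Their objective III is to allow larger delays.

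A deterministic controller is called *causal* if its inputs are locally bounded Borel functions and, for given initial states and disturbances, $u_i(t)$ is determined by the delay functions on $[0,t]$. This covers nonlinear, adaptive and centralized feedback.

The results involve three numbers for each follower:

- $\alpha_i$ is the largest real part of an eigenvalue of $A_i$.
- $m_i$ is the largest size of a Jordan block whose eigenvalue has real part $\alpha_i$.
- $\omega_i$ is the largest $|\operatorname{Im}\lambda|$ over the eigenvalues with $\operatorname{Re}\lambda\ge0$, and $\omega_i=0$ if there are none.

## 3. Communication-delay-related observer

### 3.1 Observer for an arbitrary leader

We use the observer of Jiang et al. (2021), except that each follower listens to one neighbor at a time. This neighbor is selected by the hop counter of the distributed Bellman–Ford algorithm (Bertsekas & Tsitsiklis, 1989). This standard device eventually removes all cycles, so no restriction on $A_0$ is needed.

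Agent $i$ transmits an estimate $\xi_i$ and a counter $\vartheta_i$. The leader has $\xi_0=x_0$ and $\vartheta_0=0$. Followers have $\xi_i=0$ and $\vartheta_i=\infty$ for $t\le0$. At each integer time $k\ge0$, follower $i$ selects a neighbor $j$ that minimizes $\vartheta_j(k-\tau_{c_{ij}}(k))$. On $(k,k+1]$ it sets $\vartheta_i$ to this minimum plus one and runs
$$
\dot\xi_i=A_0\xi_i+\epsilon\big[e^{A_0\tau_{c_{ij}}(t)}\xi_j(t-\tau_{c_{ij}}(t))-\xi_i\big],\qquad \epsilon>\|A_0\|.\tag{4}
$$

**Lemma 1.** Under Assumptions 2 and 3, the error $\tilde\xi_i=\xi_i-x_0$ satisfies, for almost all $t\ge0$,
$$\|\tilde\xi_i(t)\|+\|\dot\xi_i(t)-A_0\xi_i(t)\|\le ce^{-\delta t}\|x_0(0)\|.$$

*Proof.* See Appendix A. ∎

### 3.2 Reduction to a single agent

Let $u_i=U_i\xi_i+\mu_i$, with $\mu_i=0$ for $t<0$. The signal $\zeta_i=x_i-X_i\xi_i$ is available to follower $i$. Using (2) and dropping the index $i$, we obtain
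$$\dot\zeta(t)=A\zeta(t)+B\mu(t-\tau(t))+\varpi(t),\tag{5}$$
where
$$\varpi=v_i+B_iU_i[\xi_i(t-\tau_{u_i})-\xi_i(t)]-X_i(\dot\xi_i-A_0\xi_i).$$
Since $U_i[x_0(t)-x_0(t-\tau)]=\int_{t-\tau}^tU_iA_0x_0\,ds$, Lemma 1 gives
$$\|\varpi(t)\|\le\|v_i(t)\|+c\|U_iA_0x_0[0,t]\|_\infty+ce^{-\delta t}\|x_0(0)\|.$$
Moreover, $\bar x_i=\zeta_i+X_i\tilde\xi_i$. Hence (3) holds as soon as each follower achieves
$$
\|\zeta(t)\|\le ce^{-\delta t}\|\zeta(0)\|+c\operatorname*{ess\,sup}_{0\le s\le t}e^{-\delta(t-s)}\|\varpi(s)\|.\tag{6}
$$

## 4. Stability analysis

We may assume that $B$ has full column rank, by setting redundant components of $\mu$ to zero.

The map $t\mapsto t-\tau(t)$ increases at rate at least $1-\hat\tau$. Its inverse $a(s)$ is the *arrival time* of the command issued at time $s$. For $0\le s<s'$,
$$
s\le a(s)\le s+\bar\tau,\qquad 0<a(s')-a(s)\le\frac{s'-s}{1-\hat\tau}.\tag{7}
$$

The input $\mu$ will be piecewise constant, and we call its jumps *steps*. Define
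$$
F=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad E=\begin{bmatrix}0\\I\end{bmatrix},\qquad H=\begin{bmatrix}I&0\end{bmatrix},\qquad \Gamma(\eta)=He^{F\eta}E .
$$
The pair $(F,E)$ is controllable by the Hautus test. Since $\Gamma(\eta)/\eta\to B$, the matrix $\Gamma(\eta)$ is injective for all small $\eta>0$. A step $\nu$ issued at time $s$ makes $\chi(t)=\operatorname{col}(\zeta(t),\mu(t-\tau(t)))$ jump by $E\nu$ at time $a(s)$.

The controller works in cycles $[kT,(k+1)T)$, and times within a cycle are measured from its start. This shift preserves (7). As in act-and-wait control (Insperger, 2006), steps $\nu_j$ are issued only at times $s_j<T-\bar\tau$, so all of them arrive within the cycle. The controller knows $\chi_k=\operatorname{col}(\zeta(kT),\mu(kT^-))$, and during cycle $k$
$$
\chi(t)=e^{Ft}\chi_k+\sum_{a(s_j)\le t}e^{F(t-a(s_j))}E\nu_j+\int_0^te^{F(t-s)}H^T\varpi(s)\,ds,\tag{8}
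$$
with $\chi_{k+1}=\chi(T^-)$. The integral has norm at most $c\varpi_k$, where $\varpi_k$ is the essential supremum of $\|\varpi\|$ over the cycle.

Both designs below satisfy $\sum_j\|\nu_j\|\le c\|\chi_k\|$. By (8), estimate (6) then follows, with $e^{-\delta T}=\sqrt\theta$, from
$$
\|\chi_k\|\le c\theta^k\|\chi_0\|+c\sum_{l<k}\theta^{k-l}\varpi_l\quad\text{for some }\theta\in(0,1).\tag{9}
$$

### 4.1 Followers without exponentially unstable modes

Throughout this subsection,
$$\alpha\le0,\qquad \omega\bar\tau<\pi\max\{1,\ 1/\hat\tau-1\}.\tag{10}$$

A step is useful if it arrives within a window on which a certain oscillating function has a known sign. We issue each step so that it cannot be late for its window. If it arrives early, the delay is smaller than was allowed for, and (7) improves the bound on the next arrival. Under (10), the delay cannot grow back fast enough for every step to be early. As in a gambler's doubling strategy, the step sizes increase geometrically, so one success outweighs all earlier failures.

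The supply of long windows comes from a classical bound.

**Lemma 2** (Pólya & Szegő, 1972, Part Three, Problem 206.2). Let $Q(s)=\sum_kP_k(s)e^{\lambda_ks}\not\equiv0$ be a finite sum, with polynomials $P_k$ and real $\lambda_k\in[-\omega,\omega]$. There is a number $n_0$ such that every horizontal strip of width $L$ contains at most $n_0+\omega L/\pi$ zeros of $Q$.

**Lemma 3.** Assume (10). Let $g:\mathbb R\to\mathbb R$ be continuous, with at most $n_0+\omega L/\pi$ zeros in every interval of length $L$. Then there is a finite *schedule* of times $s_j\ge0$ and $l_j<r_j$, $j=1,\dots,K$, such that:

(a) $g$ has no zero in $[l_j,r_j]$;

(b) $s_j<l_j<s_{j+1}$ for $j<K$, and $s_K\ge l_K$;

(c) every map satisfying (7) has $a(s_1)\le r_1$, and $a(s_j)\le l_j$ implies $a(s_{j+1})\le r_{j+1}$ for $j<K$.

*Proof.* If $g$ has no zero in some interval $[l,l+\bar\tau]\subset[0,\infty)$, take $K=1$, $s_1=l_1=l$ and $r_1=l+\bar\tau$.

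Otherwise, the zeros $z_1<z_2<\cdots$ of $g$ in $[\bar\tau,\infty)$ tend to infinity and are separated by gaps of length at most $\bar\tau$. The zero count then forces $\omega\bar\tau\ge\pi$. By (10), we can fix $\ell_0$ with
$$\frac{\hat\tau\bar\tau}{1-\hat\tau}<\ell_0<\frac\pi\omega .$$

Let $\ell(t)$ be the length of the gap containing $t$, and let $M$ be a positive integer. The interval $[z_1,z_1+M\bar\tau]$ contains at most $n_0+\omega M\bar\tau/\pi$ complete gaps, of total length at least $(M-1)\bar\tau$. By the Cauchy–Schwarz inequality, for all large $M$,
$$
\int_{z_1}^{z_1+\bar\tau}\sum_{j=0}^{M-1}\ell(t+j\bar\tau)\,dt=\int_{z_1}^{z_1+M\bar\tau}\ell(t)\,dt\ge\frac{(M-1)^2\bar\tau^2}{n_0+\omega M\bar\tau/\pi}>M\bar\tau\ell_0 .
$$
Hence there are points $t_j=t_1+(j-1)\bar\tau>z_1$, $j=1,\dots,M+1$, none of them a zero of $g$, with $\sum_{j\le M}\ell(t_j)>M\ell_0$. Choose $l_j<t_j<r_j$ inside the gap of $t_j$ so that $\sum_{j\le M}(r_j-l_j)>M\ell_0$. This gives (a).

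Define
$$
s_1=r_1-\bar\tau,\qquad s_{j+1}=\max\{r_{j+1}-\bar\tau,\ s_j+(1-\hat\tau)(r_{j+1}-l_j)\}.\tag{11}
$$
Property (c) follows from the first or the second part of (7), according to which term attains the maximum. Also $s_1>0$ and $s_{j+1}>t_{j+1}-\bar\tau=t_j>l_j$.

Summing the second term of (11) gives
$$s_{M+1}\ge r_1-\bar\tau+(1-\hat\tau)\Big[r_{M+1}-r_1+\sum_{j\le M}(r_j-l_j)\Big].$$
Since $r_{M+1}-r_1\le(M+1)\bar\tau$,
$$s_{M+1}-r_{M+1}\ge M\big[(1-\hat\tau)\ell_0-\hat\tau\bar\tau\big]-2\bar\tau .$$
The right-hand side is positive for large $M$. Taking $K$ to be the first index with $s_K\ge l_K$ gives (b). ∎

**Choice of the schedules.** By a real change of coordinates, split $\chi$ into $(\chi^c,\chi^s)$ and $F$ into $\operatorname{diag}(F_c,F_s)$. Here $F_s$ is Hurwitz, and the eigenvalues of $F_c$ lie on the imaginary axis and have modulus at most $\omega$. Let $E_c$ be the corresponding block of $E$. The pair $(F_c,E_c)$ is controllable.

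For each unit vector $q$, there is therefore a coordinate vector $b$ such that
$$g_q(t)=q^Te^{-F_ct}E_cb$$
is not identically zero. Lemma 2, applied to $Q(s)=g_q(-\mathrm is)$, shows that Lemma 3 provides a schedule for $g_q$.

By continuity, the same $b$ and the same schedule serve a neighborhood of $q$, with $|g_q|$ bounded away from zero on slightly enlarged windows. Finitely many such neighborhoods cover the unit sphere. We thus obtain a finite list of schedules and constants $\eta,\underline g>0$ such that the schedule assigned to each unit vector $q$ satisfies
$$|g_q|\ge\underline g\ \text{ on }[l_j-\eta,r_j]\quad(j\le K),\qquad s_j<l_j-\eta\quad(j<K).$$
Reduce $\eta$ so that $\Gamma(\eta)$ is injective. Let $\bar K$ be the largest $K$ in the list, and let $T$ exceed every $s_K+\bar\tau$. Put
$$
\Phi=e^{F_cT},\quad \bar g=\max_{0\le t\le T}\|e^{-F_ct}E_c\|,\quad R=1+\frac{2\bar g}{\underline g},\quad \gamma=2\bar KR^{\bar K}\|\Phi\|\|\Phi^{-1}\|\frac{\bar g}{\underline g}.
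$$

**Choice of the gain.** We use the parametric Lyapunov equation of Zhou, Lin and Duan (2009). For $\theta\in(0,1)$, let
$$W=\sum_{l\ge1}\theta^{2l}\Phi^{-l}(\Phi^{-l})^T,\qquad P=W^{-1}.$$
All eigenvalues of $\Phi$ have modulus one. Hence the series converges, and $(\Phi^T)^{-l}y$ does not tend to zero for any $y\ne0$. It follows that $y^TWy$ increases to infinity as $\theta\uparrow1$, uniformly on the unit sphere by Dini's theorem. Fix $\theta$ so that $\gamma^2\|P\|\le1$. From $\Phi W\Phi^T=\theta^2(I+W)$ and $P-P^2\preceq(I+W)^{-1}$, we get
$$\Phi^T(P-P^2)\Phi\preceq\theta^2P.\tag{12}$$

**Algorithm 1** (cycle $k$, for $\alpha\le0$).

1. Compute $p=P\Phi\chi_k^c$. If $p=0$, go to 4. Otherwise, set $q=\Phi^Tp/\|\Phi^Tp\|$, $\rho=2\|p\|^2/(\underline g\|\Phi^Tp\|)$ and $j=1$. Take the schedule and the vector $b$ assigned to $q$.
2. At time $s_j$, issue $\nu_j=-\rho R^j\operatorname{sign}(g_q(r_j))\,b$. If $j=K$, go to 4.
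3. At time $l_j$, test whether
$$\big\|\zeta(l_j)-He^{F\eta}\operatorname{col}(\zeta(l_j-\eta),\mu(s_j^-))\big\|\ge\tfrac12\|\Gamma(\eta)\nu_j\|.$$
If so, increase $j$ by one and return to 2. Otherwise, go to 4.
4. Hold $\mu$ constant until the cycle ends.

**Lemma 4.** Under Assumption 1 and (10), Algorithm 1 achieves (6).

*Proof.* Every issued step has norm between two fixed positive multiples of $\|\chi_k^c\|$. Call cycle $k$ *quiet* if $\varpi_k<\varepsilon_0\|\chi_k^c\|$. We fix $\varepsilon_0>0$ so small that, in a quiet cycle, $\varpi$ contributes less than $\frac12\|\Gamma(\eta)\nu_j\|$ to the residual of each test.

Consider a quiet cycle. We claim that whenever step $j$ is issued, all earlier steps have arrived and $a(s_j)\le r_j$. For $j=1$, this follows from Lemma 3(c). Suppose that it holds for some $j<K$. Then only step $j$ can change the applied input on $[l_j-\eta,l_j]$.

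- If $a(s_j)\ge l_j$, the residual consists of the disturbance term alone, and the test fails.
- If $a(s_j)\le l_j-\eta$, the residual is $\Gamma(\eta)\nu_j$ plus the disturbance term, and the test is passed.

A passed test therefore implies $a(s_j)<l_j<s_{j+1}$, and Lemma 3(c) proves the claim for $j+1$. A failed test implies $a(s_j)>l_j-\eta$. Since also $a(s_K)\ge s_K\ge l_K$, the last step $J$ of the cycle arrives in $[l_J-\eta,r_J]$.

Let $w=\Phi\sum_{j\le J}e^{-F_ca(s_j)}E_c\nu_j$. Then $\|w\|\le\gamma\|p\|$. Using $\sum_{j<J}R^j\le R^J/(R-1)$, we also have
$$
p^Tw\le-\rho\|\Phi^Tp\|\Big(\underline gR^J-\bar g\sum_{j<J}R^j\Big)\le-\tfrac12\rho\|\Phi^Tp\|\,\underline gR^J\le-\|p\|^2 .
$$
By the choice of $\theta$ and by (12),
$$
\|\Phi\chi_k^c+w\|_P^2\le\|\Phi\chi_k^c\|_P^2-(2-\gamma^2\|P\|)\|p\|^2\le\|\Phi\chi_k^c\|_P^2-\|p\|^2\le\theta^2\|\chi_k^c\|_P^2 .
$$
Equation (8) now gives
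$$\|\chi_{k+1}^c\|_P\le\theta\|\chi_k^c\|_P+c\varpi_k .$$

In a cycle that is not quiet, $\|\chi_k^c\|\le\varpi_k/\varepsilon_0$. Then $\|\chi_{k+1}^c\|\le c\varpi_k$ whatever the tests return, so the same inequality holds.

Finally, $\|\chi_{k+1}^s-e^{F_sT}\chi_k^s\|\le c(\|\chi_k^c\|+\varpi_k)$, and $e^{F_sT}$ is Schur stable. This cascade satisfies (9), possibly with a larger $\theta<1$. ∎

### 4.2 Exponentially unstable followers

For $\alpha>0$, each cycle estimates the delay for use in the next one. Periodic estimation and control follows Miller and Davison (2005) and MCSS (2016). Averaging the delay variation is in the spirit of Bresch-Pietri et al. (2018). What is needed here is the quantitative condition
$$\alpha>0,\qquad \hat\tau(1+\bar\tau)^{2m-1}e^{\alpha\bar\tau}\le c^*(A,B).\tag{13}$$

Let $n$ be the dimension of $\chi$. Fix $h\in(0,1/n)$ such that $[e^{-Fh}E,\dots,e^{-nFh}E]$ has full row rank. By controllability, every small $h$ has this property. Fix a unit vector $b$, and set $T=\bar\tau+1$, $\eta=\hat\tau T$ and $d_0=0$.

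**Algorithm 2** (cycle $k$, for $\alpha>0$).

1. Set $\nu_0=\|\chi_k\|b$. Let $(\nu_1,\dots,\nu_n)$ be the least-norm solution of
$$\sum_{j=0}^ne^{-jFh}E\nu_j=-e^{Fd_k}\chi_k.\tag{14}$$
2. Issue $\nu_j$ at time $jh$, for $j=0,\dots,n$.
3. Let $d_{k+1}$ be the first $t\in[0,\bar\tau]$ with $\|\zeta(t)-He^{Ft}\chi_k\|\ge\frac12\|\Gamma(\eta)\nu_0\|$. If there is none, set $d_{k+1}=\bar\tau$.

**Lemma 5.** There is $c^*(A,B)>0$, depending only on $(A,B)$, such that Algorithm 2 achieves (6) under Assumption 1 and (13).

*Proof.* See Appendix B. ∎

## 5. Delay size analysis

We now show that these delay ranges are close to the largest possible. The input is divided into blocks, and each block is either postponed by $\Delta$ or not. The controller learns which case occurred only after it has issued the whole block.

**Lemma 6.** Suppose that a causal controller solves Problem 1. Fix a follower with delay bounds $(\bar\tau,\hat\tau)$, and an eigenvalue $\lambda$ of its state matrix with $\operatorname{Re}\lambda\ge0$. Then
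$$
\frac{|1-e^{-\lambda\Delta}|}{1+|e^{-\lambda\Delta}|}\exp\Big(\frac{1-\hat\tau}{\hat\tau}\,\Delta\operatorname{Re}\lambda\Big)<1\qquad\text{for }0<\Delta<\frac{\hat\tau\bar\tau}{1+\hat\tau}.\tag{15}
$$

*Proof.* **Step 1: a family of delays.** Put
$$\kappa=\frac{\hat\tau}{1-\hat\tau},\qquad\sigma=(1-\hat\tau)\Delta,\qquad L=\frac\Delta\kappa .$$
Then $\Delta-\sigma=\kappa\sigma$, $L=\sigma+\sigma/\kappa$ and $L+2\Delta<\bar\tau$. Choose $f>1$ so close to one that
$$D_0=fL+(f-1)(\sigma+\Delta)$$
satisfies $D_0+2\Delta\le\bar\tau$. Let $\psi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$, with $0\le\psi'<f$.

We build a function $D$ from *moves*. A move by $y$ changes $D$ by $y$ along a rescaled copy of $\psi$. It lasts $f|y|$ if $y\le0$, and $fy/\kappa$ if $y>0$. Thus $-1<D'<\kappa$.

Take bits $\beta_1,\beta_2,\ldots\in\{0,1\}$, and put $\beta_0=0$. Let $D=D_0+\sigma$ on $(-\infty,-f\sigma]$, followed by a move by $\beta_1\Delta-\sigma$. For either value of the bit, such a move lasts $f\sigma$, so it ends at $t_1=0$. For $k\ge1$, the block $[t_k,t_{k+1}]$ consists of three successive moves, by
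$$-\beta_{k-1}\Delta,\qquad\sigma,\qquad\beta_{k+1}\Delta-\sigma .$$
By induction, $D$ passes on this block through the values
$$D_0+(\beta_{k-1}+\beta_k)\Delta,\quad D_0+\beta_k\Delta,\quad D_0+\sigma+\beta_k\Delta,\quad D_0+(\beta_k+\beta_{k+1})\Delta,$$
and $t_{k+1}-t_k=f(L+\beta_{k-1}\Delta)$.

The map $a(s)=s+D(s)$ is a smooth diffeomorphism of $\mathbb R$ with $0<a'<1/(1-\hat\tau)$. Hence $\tau(t)=t-a^{-1}(t)$ is smooth, takes values in $[0,\bar\tau]$ and satisfies $\dot\tau<\hat\tau$.

Give this ID to the chosen follower, whose data we denote by $A,B,x,u$. Set $x_0$, the disturbances and all other delays to zero. Let $q^*A=\lambda q^*$ with $\|q\|=1$, and fix the initial states so that $q^*x(0)\ne0$.

**Step 2: changing one bit.** Change $\beta_k$ from $0$ to $1$, keeping the other bits fixed. The times $t_k,t_{k+1}$ and the three moves of block $k$ are unaffected. Hence $a$ increases by exactly $\Delta$ on $[t_k,t_{k+1}]$.

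The function $D$ is unchanged up to $t_k-f\sigma$. Therefore $\tau$ is unchanged up to
$$a(t_k-f\sigma)=t_k+fL+(f-1)\Delta+\beta_{k-1}\Delta\ \ge\ t_{k+1}.$$
By causality, $u$ is unchanged on $[0,t_{k+1}]$. Consequently, the integral
$$I_k=\int_{t_k}^{t_{k+1}}e^{-\lambda a(s)}a'(s)\,q^*Bu(s)\,ds$$
is multiplied by $z=e^{-\lambda\Delta}$.

**Step 3: cancelling the input.** Inequality (15) is trivial if $z=1$, so assume $z\ne1$. The weights $p_0=-z/(1-z)$ and $p_1=1/(1-z)$ satisfy $p_0+p_1=1$ and $p_0+zp_1=0$.

Fix $M$, set $\beta_k=0$ for $k>M$, and write $t_\beta=a(t_{M+1})\ge ML$. Variation of constants and the substitution $t=a(s)$ give
$$e^{-\lambda t_\beta}q^*x(t_\beta)=q^*x(0)+\sum_{k=1}^MI_k .$$
Multiply by $p_{\beta_1}\cdots p_{\beta_M}$ and sum over the $2^M$ words. By Step 2, each $I_k$ cancels in the sum over $\beta_k$. The right-hand side therefore sums to $q^*x(0)$. It follows that some word satisfies
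$$\|x(t_\beta)\|\ge\Big(\frac{e^{L\operatorname{Re}\lambda}}{|p_0|+|p_1|}\Big)^M|q^*x(0)| .$$
By (3), the left-hand side tends to zero as $M\to\infty$, uniformly over the words. The ratio in parentheses is thus less than one, which is (15). ∎

**Theorem 1.** Let Assumptions 1–4 hold.

(i) Suppose that each follower satisfies (10) or (13) with its own data. Then observer (4), together with Algorithm 1 or Algorithm 2 respectively, solves Problem 1. The controller uses no information about $N$, $\bar\tau_c$, the global graph or the models of the other followers.

(ii) If any causal controller solves Problem 1, then every follower satisfies
$$\omega_i\bar\tau_i\le\pi\Big(\frac1{\hat\tau_i}+1\Big),\tag{16}$$
and every follower with $\alpha_i>0$ satisfies
$$\tanh\Big(\frac{\alpha_i\hat\tau_i\bar\tau_i}{2(1+\hat\tau_i)}\Big)\exp\Big(\frac{1-\hat\tau_i}{1+\hat\tau_i}\,\alpha_i\bar\tau_i\Big)\le1.\tag{17}$$

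*Proof.* Part (i) follows from Lemmas 1, 4 and 5 and the reduction in Section 3.2.

If (16) fails, apply Lemma 6 with $|\operatorname{Im}\lambda|=\omega_i$ and $\Delta=\pi/\omega_i$. Then $e^{-\lambda\Delta}$ is a negative real number, so the first factor in (15) equals one. The second factor is at least one, a contradiction.

For (17), take $\operatorname{Re}\lambda=\alpha_i$. The first factor in (15) is then at least $\tanh(\alpha_i\Delta/2)$. Let $\Delta$ increase to $\hat\tau_i\bar\tau_i/(1+\hat\tau_i)$. ∎

For common bounds $\bar\tau_i=\bar\tau$ and $\hat\tau_i=\hat\tau$, let the *delay margin* $\tau^*(\hat\tau)$ be the supremum of those $\bar\tau$ for which a causal controller solves Problem 1. From now on, $\alpha=\max_i\alpha_i$, $\omega=\max_i\omega_i$ and $m=\max\{m_i:\alpha_i=\alpha\}$.

**Corollary 1.** Let Assumptions 1–4 hold with common bounds.

(a) If $\alpha\le0$ and $\omega=0$, then $\tau^*(\hat\tau)=\infty$. If $\alpha=0$ and $\omega>0$, then for every $\hat\tau\in(0,1)$,
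$$\frac\pi\omega\max\Big\{1,\frac1{\hat\tau}-1\Big\}\le\tau^*(\hat\tau)\le\frac\pi\omega\Big(\frac1{\hat\tau}+1\Big).\tag{18}$$

(b) If $\alpha>0$, there is a constant $C$, depending only on the follower models, such that for all small $\hat\tau$,
$$\ln\frac1{\hat\tau}-(2m-1)\ln\ln\frac1{\hat\tau}-C\le\alpha\tau^*(\hat\tau)\le\ln\frac1{\hat\tau}-\ln\ln\frac1{\hat\tau}+1.\tag{19}$$

The same bounds hold if only fully distributed controllers are allowed.

*Proof.* Part (a) follows from (10) and (16).

For (b), let $\alpha\bar\tau$ equal the right-hand side of (19). For a follower with $\alpha_i=\alpha$, the left-hand side of (17) tends to $e/2>1$ as $\hat\tau\to0$. So Problem 1 is unsolvable for this $\bar\tau$, and hence for every larger one.

Now let $\alpha\bar\tau$ equal the left-hand side of (19). Then $\hat\tau(1+\bar\tau)^{2m-1}e^{\alpha\bar\tau}\to e^{-C}\alpha^{1-2m}$. For $C$ large and $\hat\tau$ small, (13) therefore holds for the followers with $\alpha_i=\alpha$. For $0<\alpha_i<\alpha$, the expression in (13) tends to zero. For $\alpha_i\le0$, condition (10) holds because $\hat\tau\bar\tau\to0$. ∎

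**Remark 1** (comparison with the LMIs). In the notation of Jiang et al. (2021), the LMIs of their Lemma 2 and Theorem 1 imply, by congruence, that
$$
\begin{bmatrix}2\delta P+S+Q-e^{-2\delta\bar\tau}R+P_2^TA+A^TP_2&P-P_2^T+A^TP_3\\ *&\bar\tau^2R-P_3-P_3^T\end{bmatrix}\prec0,
$$
where $P,R,S\succ0$, $Q\succeq0$ and $\delta>0$. This is the leading block of their symmetric matrix $\Phi_1$. If $Ay=\lambda y$ with $y\ne0$, evaluating the form at $\operatorname{col}(y,\lambda y)$ gives
$$2(\delta+\operatorname{Re}\lambda)\,y^*Py+y^*(S+Q)y+(\bar\tau^2|\lambda|^2-e^{-2\delta\bar\tau})\,y^*Ry<0 .$$
Feasibility thus requires $|\lambda|\bar\tau<1$ whenever $\operatorname{Re}\lambda\ge0$, for every $\hat\tau$ and every tuning.

For $\alpha\le0$ and $\hat\tau<1$, Theorem 1 therefore covers every delay bound that these LMIs can certify. When $\omega>0$, it enlarges the range by a factor of at least $\pi\max\{1,1/\hat\tau-1\}$. For $\alpha>0$, an improvement is claimed only for small $\hat\tau$, where the factor grows without bound.

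**Remark 2** (scope). The larger range has a cost. The controllers are nonlinear, and the decay rate cannot be prescribed as it can in the LMI design. The cycle length and the constant $c$ in (3) can be very large. The upper bounds use both the uniformity of (3) over the delays and the absence of a lower bound on $\dot\tau$. Under a two-sided bound $|\dot\tau|\le\hat\tau$, part (i) of Theorem 1 remains valid, but part (ii) is not claimed. The case $\hat\tau\ge1$ is not treated.

## 6. Numerical example

Let all agents be harmonic oscillators,
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$
on any network satisfying Assumptions 2 and 3. The table evaluates Remark 1 and (18). No simulation is involved.

| $\hat\tau$ | LMIs feasible only if | Problem 1 solvable for | Problem 1 unsolvable for |
|---|---|---|---|
| $0.8$ | $\bar\tau<1$ | $\bar\tau\le3.14$ | $\bar\tau\ge7.07$ |
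| $0.1$ | $\bar\tau<1$ | $\bar\tau\le28.27$ | $\bar\tau\ge34.56$ |
| $0.01$ | $\bar\tau<1$ | $\bar\tau\le311.01$ | $\bar\tau\ge317.31$ |

To illustrate Lemma 3, take $g(t)=\sin t$, $\hat\tau=0.1$ and $\bar\tau=4$. Since $\bar\tau>\pi$, no single step is certain to arrive within a given half-wave. Two steps suffice, with windows $[3.3,6.1]$ and $[6.4,9.3]$. Rule (11) gives $s_1=2.1$ and $s_2=7.5$. The first step arrives by time $6.1$. If it arrives before $3.3$, the second arrives between $7.5$ and $3.3+5.4/0.9=9.3$. So at least one step arrives within its window.

## 7. Conclusions and future directions

For unknown input delays with a one-sided rate bound below one, and known bounded communication delays, the delay margin of consensus tracking has been bounded from both sides over all causal controllers. For followers with undamped oscillations and no exponential instability, it equals $\pi/(\omega\hat\tau)$ to within half a period of the fastest undamped mode. For exponentially unstable followers, it grows like $\alpha^{-1}\ln(1/\hat\tau)$ as $\hat\tau\to0$. Fully distributed controllers attain both leading terms.

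The exact value of the margin within (18) remains open, as does the coefficient of the second term in (19) when $m>1$. Other questions are the sharp constant under two-sided rate bounds and the best decay rate and disturbance gain near the margin.

## Appendix A. Proof of Lemma 1

Every neighbor $j$ of $i$ satisfies $\operatorname{dist}(i)\le\operatorname{dist}(j)+1$. Induction over the update times therefore gives $\vartheta_i\ge\operatorname{dist}(i)$ at all times.

Each follower $i$ has a neighbor at distance $\operatorname{dist}(i)-1$. Messages are at most $\bar\tau_c$ old, and updates occur once per unit of time. Induction on the distance thus gives $\vartheta_i(t)=\operatorname{dist}(i)$ for $t\ge\operatorname{dist}(i)(\bar\tau_c+1)$. After time $t_*=N(\bar\tau_c+1)$, every selected neighbor is consequently closer to the leader than the follower that selects it.

Since $e^{A_0\tau}x_0(t-\tau)=x_0(t)$, equation (4) yields
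$$\dot{\tilde\xi}_i=(A_0-\epsilon I)\tilde\xi_i+\epsilon e^{A_0\tau_{c_{ij}}}\tilde\xi_j(t-\tau_{c_{ij}}),\qquad\tilde\xi_0=0 .$$
The coefficients are bounded, so Gronwall's inequality gives $\|\tilde\xi_i\|\le c\|x_0(0)\|$ on $[-\bar\tau_c,t_*]$. After $t_*$, the system is a cascade ordered by distance, and $A_0-\epsilon I$ is Hurwitz. Induction on the distance gives $\|\tilde\xi_i(t)\|\le ce^{-\delta t}\|x_0(0)\|$. The same bound follows for
$$\dot\xi_i-A_0\xi_i=\epsilon\big[e^{A_0\tau_{c_{ij}}}\tilde\xi_j(t-\tau_{c_{ij}})-\tilde\xi_i\big].\qquad∎$$

## Appendix B. Proof of Lemma 5

The constants $c_1,\dots,c_5$ depend only on $(A,B)$. Put $\Lambda=T^{2m-2}e^{\alpha\bar\tau}\ge1$, so that (13) reads $\hat\tau T\Lambda\le c^*$. In particular, $\hat\tau\le\eta\le c^*$. Take $c^*\le1/2$ so small that $\Gamma$ is injective on $(0,c^*]$. Let $D(s)=a(s)-s$, in absolute time, and define the estimation error
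$$\Delta_k=\max_{0\le j\le n}|D(kT+jh)-d_k|\le\bar\tau .$$

**One cycle.** The matrix $F$ has the eigenvalues of $A$ and additional eigenvalues at zero. Since $\alpha>0$, we have $\|e^{Ft}\|\le c_1(1+t)^{m-1}e^{\alpha t}$ for $t\ge0$. Thus $\|\nu_j\|\le c_2T^{m-1}e^{\alpha d_k}\|\chi_k\|$. Multiplying (14) by $e^{F(T-d_k)}$ and using (8) gives
$$
\Big\|\chi_{k+1}-\sum_{j=0}^ne^{F(T-jh-d_k)}\big(e^{F(d_k-D(kT+jh))}-I\big)E\nu_j\Big\|\le c\varpi_k .
$$
Now $0<T-jh-d_k\le T-d_k$ and $\|e^{Fs}-I\|\le\|F\||s|e^{\|F\||s|}$. Hence
$$\|\chi_{k+1}\|\le c_3\Lambda\,\Delta_ke^{\|F\|\Delta_k}\|\chi_k\|+c\varpi_k .\tag{B.1}$$
In particular, $\|\chi_{k+1}\|\le c(\|\chi_k\|+\varpi_k)$ in every cycle.

**Variation of the delay.** By (7), $D$ is Lipschitz, takes values in $[0,\bar\tau]$ and satisfies $D'\le\hat\tau/(1-\hat\tau)\le2\hat\tau$ almost everywhere. Since $|D'|=2\max\{D',0\}-D'$, its total variation on an interval of length $L$ is at most $4\hat\tau L+\bar\tau$.

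For $k\ge1$, let $Y_k$ be $\eta$ plus the total variation of $D$ on $[(k-1)T,(k+1)T]$. Over any $M$ consecutive indices,
$$\sum_kY_k\le9\hat\tau TM+2\bar\tau.\tag{B.2}$$

**Estimation error.** Call cycle $k$ *quiet* if $\varpi_k<\varepsilon_0\|\chi_k\|$. We fix $\varepsilon_0>0$ so small that the integral in (8) then has norm below $\frac12\|\Gamma(\eta)\nu_0\|$ throughout the cycle.

Suppose that cycle $k-1$ is quiet and $Y_k\le h$. Its first two steps arrive at least $h-(Y_k-\eta)\ge\eta$ apart. The residual in Algorithm 2 stays below the threshold until the first arrival, and exceeds it $\eta$ time units later. Hence
$$0\le d_k-D((k-1)T)\le\eta,$$
also when $d_k$ is truncated at $\bar\tau$. It follows that $\Delta_k\le Y_k$.

If instead $Y_k>h$, we use $\Delta_ke^{\|F\|\Delta_k}\le e^{(1+\|F\|)T}$. In both cases, with $c_4=(1+\|F\|)/h$,
$$\Delta_ke^{\|F\|\Delta_k}\le h^{-1}Y_ke^{c_4TY_k}.$$

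If cycle $k-1$ is not quiet, then $\|\chi_{k-1}\|\le\varpi_{k-1}/\varepsilon_0$, and so $\|\chi_{k+1}\|\le c(\varpi_{k-1}+\varpi_k)$. Together with (B.1), this shows that for all $k\ge1$,
$$
\|\chi_{k+1}\|\le\gamma_k\|\chi_k\|+c(\varpi_{k-1}+\varpi_k),\qquad\gamma_k=c_5\Lambda Y_ke^{c_4TY_k}.\tag{B.3}
$$

**Products of the gains.** By (B.2) and the arithmetic–geometric mean inequality, any $M$ consecutive gains satisfy
$$
\prod_k\gamma_k\le(c_5\Lambda)^M\Big(9\hat\tau T+\frac{2\bar\tau}M\Big)^Me^{c_4T(9\hat\tau TM+2\bar\tau)}\le c\big(9c_5\hat\tau T\Lambda\,e^{9c_4\hat\tau T^2}\big)^M ,
$$
where the last step uses $(1+x/M)^M\le e^x$. Finally, $\hat\tau T\Lambda\le c^*$ and $\hat\tau T^2\le c^*Te^{-\alpha(T-1)}\le c^*e^\alpha/\alpha$. We can therefore choose $c^*$, depending only on $(A,B)$, so that the product is at most $c\,2^{-M}$. Iterating (B.3) gives (9), and hence (6). ∎
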